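\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\title{Modulus of Continuity of the Value Function in \\ Sparse Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article asks how far the continuity of the value function of sparse ($L^0$) optimal control can be strengthened.
For a controllable linear time-invariant system, we express the modulus of continuity through the worst time set of a given measure on which the input may act.
We prove that this set is an interval if there is one input and the state matrix $A$ is symmetric.
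The same holds if $A$ is tridiagonal, with nonnegative products of opposite off-diagonal entries, and the single input enters at the first state.
If also $A+A\tp\preceq0$, then the modulus equals that of the minimum time function, truncated at the horizon, in every dimension and at every scale.
With two inputs, or with nonreal eigenvalues, we construct systems in which the first modulus is almost the whole horizon at a scale where the second is arbitrarily small.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
We study \emph{sparse optimal control}, or \emph{maximum hands-off control}~\cite{NQN}, in which a bounded input brings the state to the origin at time $T$ and is switched off for as long as possible.
The least possible on-time $V_0(\xi)$, as a function of the initial state $\xi$, is the value function.
Ikeda and Nagahara~\cite{IN1} proved that $V_0$ is continuous on the reachable set for controllable single-input systems with nonsingular $A$.
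They later proved convexity~\cite{IN2} and removed the nonsingularity~\cite{IN3}.
Continuity of the $L^1$ cost with respect to the plant and the horizon is studied in~\cite{AK}.

These results do not say how much on-time an error of size $\delta$ in the initial state can cost.
That amount is the modulus of continuity $\omega(\delta)$ of $V_0$.
The difficulty is that a correction has to fit into the off-time of a given control, which may be a scattered set.
Let $\tau(\delta)$ be the time needed to remove every such error by an uninterrupted control.
We show that every controllable system obeys the lower bound
\[\omega(\delta)\geq\min\{T,\tau(\delta)\}.\]
Our main result is that \emph{equality holds for every $\delta$} if there is one input and $A$ is symmetric and negative semidefinite.
It follows from a rearrangement theorem, according to which the worst time set of a given measure is an interval.
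That theorem covers single-input systems with any symmetric $A$, as well as integrator chains and cascades of first-order lags.
With two inputs, or with nonreal eigenvalues, we show that $\tau(\delta)$ can be arbitrarily small while $\omega(\delta)$ is arbitrarily close to $T$.
For a general controllable single-input system of order $n\geq2$, we find the leading term of $\omega$, apart from a periodic case.
Its order is $\delta^{1/n}$, the order familiar from fast controls~\cite{SY}.

The closest earlier work known to us is the Remez inequality for M\"untz polynomials of Borwein and Erd\'elyi~\cite{BE1,BE2}, where an interval is extremal for a point evaluation and the supremum norm.
Control requires the $L^1$ norm and a whole ball of functionals.
The idea of pushing zeros together goes back to P\'olya (see~\cite{AZ}), and our zero counting is in the tradition of~\cite{KS}.
Null controllability from measurable time sets is known for many parabolic equations~\cite{MS,WZ}.
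The general result of~\cite{WZ} assumes a cost at most $\exp(C/s^k)$ on intervals of length $s$ and gives a constant that depends on the set.
For diagonal dissipative systems with a scalar input, we obtain the best constant in terms of the measure of the set, with no growth assumption.

Section~\ref{sec:preliminaries} collects classical facts, and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:sets} relates $\omega$ to control on prescribed time sets.
The main theorems are proved in Section~\ref{sec:value}.
Section~\ref{sec:example} contains the examples and counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $m$ for Lebesgue measure and $D$ for $d/dt$.
Time sets are bounded and measurable.
For a signal $u$, let $\|u\|_\infty$ be the essential supremum of $\|u(t)\|$.
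As in~\cite{IN1}, $\supp(u)$ is the closure of $\{t:u(t)\neq0\}$, and $\|u\|_0\triangleq m(\supp(u))$.
The proofs remain valid if the closure is omitted.

If $\alpha_1,\dots,\alpha_k$ are real, then by Rolle's theorem a nonzero solution of
\begin{equation}
(D+\alpha_1)\cdots(D+\alpha_k)f=0
\label{eq:ode}
\end{equation}
has at most $k-1$ real zeros, counted with multiplicity.

For a time set $E$, put $\psi_E(t)\triangleq m(E\cap(-\infty,t])$.
This function is nondecreasing and $1$-Lipschitz, and for continuous $g$ we have
\begin{equation}
\int_E g(\psi_E(t))\,dt=\int_0^{m(E)}g(t)\,dt.
\label{eq:push}
\end{equation}

The Korkin--Zolotarev theorem~\cite[Ch.~3]{DL} states that a monic polynomial $P$ of degree $d$ satisfies
\begin{equation}
\int_E|P(t)|\,dt\geq4\Bigl(\frac{m(E)}{4}\Bigr)^{d+1}
\label{eq:KZ}
\end{equation}
when $E$ is an interval, with equality for a polynomial that has $d$ simple zeros in $E$.
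The inequality extends to every time set and to complex zeros $z$, by \eqref{eq:push} and $|t-z|\geq|\psi_E(t)-\psi_E(\operatorname{Re}z)|$.

\section{Sparse Optimal Control Problem}
\label{sec:problem}
The plant is
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\tag{S}
\label{eq:system}
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times\ell}$.
\emph{Throughout, $(A,B)$ is controllable.}
The setting of~\cite{IN1} has $\ell=1$.

Fix $T>0$.
Let $U(\xi)$ be the set of controls on $[0,T]$ with $\|u\|_\infty\leq1$ that steer $\xi$ to the origin at time $T$, that is, $\xi=-\int_0^Te^{-At}Bu(t)\,dt$.
The reachable set $R(T)$ consists of the states with $U(\xi)\neq\emptyset$.
On this set the value function is
\[V_0(\xi)\triangleq\inf_{u\in U(\xi)}\|u\|_0.\]
Our object is its modulus of continuity, for $\delta>0$:
\[\omega(\delta)\triangleq\sup_{\substack{\xi,\eta\in R(T)\\ \|\xi-\eta\|\leq\delta}}|V_0(\xi)-V_0(\eta)|.\]

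\section{Control on a Prescribed Time Set}
\label{sec:sets}

\subsection{Steering Radius and Minimum Time}
For a time set $E\subset[0,\infty)$ and $p\in\R^n$, put
\begin{gather*}
R_E\triangleq\Bigl\{\int_Ee^{-At}Bu(t)\,dt:\|u\|_\infty\leq1\Bigr\},\\
f_p(t)\triangleq B\tp e^{-A\tp t}p.
\end{gather*}
The set $R_E$ is compact, convex and symmetric, with support function $p\mapsto\int_E\|f_p\|\,dt$.
By controllability, the analytic function $f_p$ is not identically zero when $p\neq0$.

\begin{definition}[Steering radius]
The radius of the largest closed ball about the origin contained in $R_E$ is denoted by $r(E)$. Equivalently,
\[r(E)=\min_{\|p\|=1}\int_E\|f_p(t)\|\,dt.\]
\end{definition}

The minimum time function is $T^*(\xi)\triangleq\inf\{s:\xi\in R_{[0,s]}\}$, and we set
\[\tau(\delta)\triangleq\sup_{\|\xi\|\leq\delta}T^*(\xi)=\sup\{s:r([0,s])<\delta\}.\]
If $A+A\tp\preceq0$, then $\tau$ is the modulus of continuity of $T^*$.
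Indeed, a time-optimal control for $\xi$, applied to $\eta$, leaves a state of norm at most $\|\xi-\eta\|$, and $T^*(0)=0$.

Allowing the interval to start at any time gives
\[\sigma(\delta)\triangleq\sup\{m(I):I\subset[0,T]\text{ an interval},\ r(I)<\delta\}.\]

\subsection{Relation between the Value Function and the Steering Radius}
The next theorem is a quantitative form of the strict nesting of sublevel sets used in~\cite{IN1} and due to H\'ajek~\cite{Haj}.

\begin{theorem}
\label{thm:formula}
For any number of inputs and every $\delta>0$,
\begin{equation}
\omega(\delta)=\sup\{m(E):E\subset[0,T],\ r(E)<\delta\}.
\label{eq:formula}
\end{equation}
In particular, $\omega(\delta)\geq\sigma(\delta)\geq\min\{T,\tau(\delta)\}$.
\end{theorem}
\begin{IEEEproof}
Denote the supremum by $s_*$.
Take $\xi,\eta\in R(T)$ with $\|\xi-\eta\|\leq\delta$, and $u\in U(\xi)$.
If $T-\|u\|_0\leq s_*$, then $V_0(\eta)\leq T\leq\|u\|_0+s_*$.
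Otherwise, for each $s\in(s_*,T-\|u\|_0)$, choose a compact set $E\subset[0,T]$ of measure $s$ that is disjoint from $\supp(u)$.
Since $r(E)\geq\delta$, some $v\in U(\eta-\xi)$ vanishes outside $E$.
Then $u+v\in U(\eta)$, so $V_0(\eta)\leq\|u\|_0+s$.
In both cases $V_0(\eta)\leq\|u\|_0+s_*$, and hence $\omega(\delta)\leq s_*$.

Conversely, let $m(E)=s>0$ and $\int_E\|f_p\|\,dt<\delta$ for a unit vector $p$.
We may replace $E$ by a sublevel set of $\|f_p\|$ in $[0,T]$ of measure $s$, or by an interval of length $s$ if $\|f_p\|$ is constant.
This does not increase the integral, and by analyticity $E$ becomes a finite union of intervals.

Let $u=-f_p/\|f_p\|$ off $E$ and $u=0$ on $E$, and let $\xi$ be the state with $u\in U(\xi)$.
Then $V_0(\xi)\leq T-s$ and
\[p\tp(\xi+\delta p)=\int_{[0,T]\setminus E}\|f_p\|\,dt+\delta>\int_0^T\|f_p\|\,dt.\]
Thus $\xi+\delta p\notin R(T)$, and some $\eta\in\partial R(T)$ satisfies $\|\xi-\eta\|\leq\delta$.
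If $q\neq0$ is an outer normal at $\eta$, then every $v\in U(\eta)$ satisfies $-f_q\tp v=\|f_q\|$ almost everywhere.
Hence $v\neq0$ almost everywhere and $V_0(\eta)=T$.
It follows that $\omega(\delta)\geq s$.
\end{IEEEproof}

\section{Modulus of the Value Function in Sparse Optimal Control}
\label{sec:value}
In this section there is a single input, so $f_p(t)=p\tp e^{-At}B$ is scalar.
Until Theorem~\ref{thm:holder}, we also suppose that $A$ has real eigenvalues $\alpha_1\geq\dots\geq\alpha_n$.
Put
\[w_0\triangleq B,\qquad w_l\triangleq(A-\alpha_lI)w_{l-1}\quad(1\leq l\leq n-1).\]
These vectors form a basis by controllability.
Let $K$ be the cone of their nonnegative combinations.

\begin{assumption}
\label{ass}
The system \eqref{eq:system} has one input, the spectrum of $A$ is real, and $K$ contains an orthonormal basis of $\R^n$.
\end{assumption}

\begin{lemma}
\label{lem:classes}
A controllable single-input system satisfies Assumption~\ref{ass} in each of the following cases:
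\begin{enumerate}
\item $A$ is symmetric.
\item $A$ is tridiagonal, $a_{k,k+1}a_{k+1,k}\geq0$ for all $k$, and $B$ is a multiple of the first coordinate vector $e_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose that the spectrum is real, $k\leq n-1$, and $\mu_j\leq\alpha_j$ for $j\leq k$.
For $l<j\leq k$ we have
\[(A-\mu_jI)w_l=w_{l+1}+(\alpha_{l+1}-\mu_j)w_l,\]
and both coefficients are nonnegative.
By induction,
\begin{equation}
(A-\mu_1I)\cdots(A-\mu_kI)B\in K.
\label{eq:inK}
\end{equation}

In case 1, controllability makes the eigenvalues simple, and $\prod_{j\neq i}(A-\alpha_jI)B$ is a nonzero eigenvector for $\alpha_i$.
These $n$ vectors are orthogonal and have the form \eqref{eq:inK}.

In case 2, let $\chi_k$ be the characteristic polynomial of the leading $k\times k$ block of $A$.
It is unchanged if each pair of opposite off-diagonal entries is replaced by the square root of their product.
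Hence the spectrum of $A$ is real, and by Cauchy interlacing the zeros $\mu_1\geq\dots\geq\mu_k$ of $\chi_k$ satisfy $\mu_j\leq\alpha_j$.
The Cayley--Hamilton theorem for the block gives $\chi_k(A)e_1=a_{21}\cdots a_{k+1,k}\,e_{k+1}$, which is nonzero by controllability.
So $K$ contains one of $\pm e_i$ for each $i$.
\end{IEEEproof}

Every controllable single-input system with real spectrum has the form 2 when written in the basis $w_0,\dots,w_{n-1}$.
The last part of Assumption~\ref{ass} is therefore a condition on the norm in which errors are measured.

\begin{lemma}
\label{lem:sign}
Let $p\neq0$, and let $f_p$ have $n-1$ zeros in $(0,\infty)$, counted with multiplicity.
Then $p\tp\eta$ is nonzero and has the same sign for all $\eta\in K\setminus\{0\}$.
\end{lemma}
\begin{IEEEproof}
Put $g_l(t)=p\tp e^{-At}w_l$, so that $g_0=f_p$ and
\begin{equation}
g_l=-e^{-\alpha_lt}\bigl(e^{\alpha_lt}g_{l-1}\bigr)'.
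\label{eq:rolle}
\end{equation}
No $g_l$ with $l\leq n-1$ vanishes identically, since $f_p$ would then solve an equation \eqref{eq:ode} of order less than $n$.
Also, $g_l$ solves such an equation of order $n-l$, so it has at most $n-1-l$ real zeros.
Rolle's theorem, applied inductively to \eqref{eq:rolle}, shows that it has exactly this number, and that none lies to the left of the first zero $z>0$ of $g_{l-1}$.
Thus $e^{\alpha_lt}g_{l-1}$ has a nonzero derivative on $[0,z)$ and vanishes at $z$.
Its value and its derivative at $0$ have opposite signs.
By \eqref{eq:rolle}, $g_l(0)g_{l-1}(0)>0$.
Since $g_l(0)=p\tp w_l$, the claim follows.
\end{IEEEproof}

We shall often use the following form of Lemma~\ref{lem:sign}:
\begin{itemize}
\item[(Z)] If $\eta\in K\setminus\{0\}$, $q\neq0$ and $q\tp\eta=0$, then $f_q$ has at most $n-2$ zeros in $(0,\infty)$, counted with multiplicity.
\end{itemize}

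For the next three lemmas, fix $\eta\in K\setminus\{0\}$ and a set $E\subset[0,T]$ of measure $s>0$.
Put
\[\beta\triangleq\min\Bigl\{\int_E|f_p|\,dt:p\tp\eta=1\Bigr\}>0,\]
and let $f=f_p$ attain the minimum.
Since $f\neq0$ almost everywhere, the integral is differentiable at $p$, and the Lagrange condition is
\begin{equation}
\int_Ef_q\sgn f\,dt=\beta\,q\tp\eta\qquad(q\in\R^n).
\label{eq:lagrange}
\end{equation}

\begin{lemma}
\label{lem:zeros}
The function $f$ has $n-1$ zeros $z_1<\dots<z_{n-1}$ in $(0,T)$.
With $z_0=0$ and $z_n=T$, each of the sets $E_i=E\cap(z_{i-1},z_i)$, $1\leq i\leq n$, has positive measure.
\end{lemma}
\begin{IEEEproof}
Choose zeros $y_1<\dots<y_l$ of $f$ that cut $E$ into $l+1$ pieces of positive measure on which, up to null sets, the sign of $f$ is constant and alternates.
Then $l\leq n-1$.
Suppose that $l\leq n-2$.
Choose $q\neq0$ such that $q\tp\eta=0$ and $f_q$ vanishes at the points $y_i$ and at $n-2-l$ distinct points of $(T,\infty)$.
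By (Z), these zeros are simple and there are no others in $(0,\infty)$.
So $f_q\sgn f$ has one strict sign almost everywhere on $E$, which contradicts \eqref{eq:lagrange}.
\end{IEEEproof}

\begin{lemma}
\label{lem:dominate}
If $\eta+\zeta$ and $\eta-\zeta$ lie in $K$, then $\beta\zeta\in R_E$.
\end{lemma}
\begin{IEEEproof}
If $\int_{E_i}f_q\,dt=0$, then $f_q$ has a zero in $(z_{i-1},z_i)$.
For $q\neq0$ this cannot happen for all $n$ values of $i$.
Hence there is a basis $q_1,\dots,q_n$ such that $\int_{E_i}f_{q_j}\sgn f\,dt$ is $1$ for $i=j$ and $0$ otherwise.
Each $f_{q_j}$ has $n-1$ zeros in $(0,T)$, and \eqref{eq:lagrange} gives $q_j\tp\eta=1/\beta$.
By Lemma~\ref{lem:sign}, $q_j\tp(\eta\pm\zeta)\geq0$, that is, $|q_j\tp\zeta|\leq1/\beta$.
Let $u=\beta(q_j\tp\zeta)\sgn f$ on $E_j$.
Then $\|u\|_\infty\leq1$, and testing against each $q_j$ shows that $\int_Ee^{-At}Bu\,dt=\beta\zeta$.
\end{IEEEproof}

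\begin{lemma}
\label{lem:compress}
If $\eta\in R_{[h,h+s]}$ for every $h\in[0,T-s]$, then $\beta\geq1$.
\end{lemma}
\begin{IEEEproof}
For $y=(y_1,\dots,y_{n-1})$ with $0<y_1<\dots<y_{n-1}$, let $F(\cdot\,;y)$ be the function $f_q$ that vanishes at all $y_i$ and has $q\tp\eta=1$.
By (Z), these $n$ linear equations for $q$ are nonsingular.
So $F$ is well defined and smooth in $y$, and $f=F(\cdot\,;z)$ with $z$ as in Lemma~\ref{lem:zeros}.
The real zeros of $F(\cdot\,;y)$ are exactly the $y_i$, and they are simple.

We first show that moving a zero toward $t$ decreases $|F(t;y)|$.
The derivative $\partial F/\partial y_i$ is a function $f_q$ with $q\tp\eta=0$.
It vanishes at $y_j$ for $j\neq i$, and at $y_i$ it equals $-F'(y_i;y)\neq0$.
By (Z), those $n-2$ zeros are simple and are its only zeros in $(0,\infty)$.
Therefore $(t-y_i)(\partial F/\partial y_i)/F$ extends to a continuous function of $t\in(0,\infty)$ without zeros, and its value at $y_i$ is $-1$.
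For $t>0$ different from all $y_j$, we obtain
\begin{equation}
(t-y_i)\frac{\partial}{\partial y_i}\log|F(t;y)|<0.
\label{eq:mono}
\end{equation}

Now write $\psi=\psi_E$.
By Lemma~\ref{lem:zeros}, the points $\psi(z_i)$ are distinct and positive.
Choose $\tilde p\neq0$ such that $\tilde f=f_{\tilde p}$ vanishes at them, and put $J=\int_0^s|\tilde f|\,dt>0$.

Fix $t\in E$ with $t>0$, and put
\[h=t-\psi(t)\in[0,T-s],\qquad z_i'=\psi(z_i)+h.\]
Since $z_i'-t=\psi(z_i)-\psi(t)$, the point $z_i'$ lies between $t$ and $z_i$.
We claim that
\begin{equation}
|F(t;z')|\leq|F(t;z)|=|f(t)|.
\label{eq:compare}
\end{equation}
If $t=z_i'$ for some $i$, the left side is zero.
Otherwise, move along the segment from $z$ to $z'$.
The zeros stay positive and ordered, and each one stays fixed or moves toward $t$ without reaching it.
So \eqref{eq:compare} follows from \eqref{eq:mono}.

The translate $\tilde f(\cdot-h)$ is the function $f_q$ with $q=e^{A\tp h}\tilde p$, and it vanishes at every $z_i'$.
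Thus $\tilde f(\cdot-h)=(q\tp\eta)F(\cdot\,;z')$.
Since $\eta\in R_{[h,h+s]}$, we have $|q\tp\eta|\leq\int_h^{h+s}|f_q|\,dt=J$.
Evaluating at $t$ and using \eqref{eq:compare} gives
\[|\tilde f(\psi(t))|\leq J\,|f(t)|.\]
Neither $\tilde f$ nor $J$ depends on $t$.
Integration over $E$, with \eqref{eq:push}, yields $J\leq J\beta$.
\end{IEEEproof}

We can now prove the rearrangement theorem and then evaluate the modulus.

\begin{theorem}
\label{thm:cone}
Let \eqref{eq:system} have one input and real spectrum, and let $0<s\leq T$.
Suppose that $\eta\in R_I$ for every interval $I\subset[0,T]$ of length $s$, and that $\eta\pm\zeta\in K$.
Then $\zeta\in R_E$ for every measurable $E\subset[0,T]$ of measure $s$.
\end{theorem}
\begin{IEEEproof}
The hypothesis implies $\eta\in K$.
If $\eta=0$, then $\zeta\in K\cap(-K)=\{0\}$.
Otherwise $\beta\zeta\in R_E$ by Lemma~\ref{lem:dominate}, and $\beta\geq1$ by Lemma~\ref{lem:compress}.
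\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, every $E\subset[0,T]$ of measure $s>0$ satisfies
\begin{equation}
r(E)\geq\min_{0\leq h\leq T-s}r([h,h+s]),
\label{eq:rearr}
\end{equation}
and $\omega(\delta)=\sigma(\delta)$ for every $\delta>0$.
If $A$ is symmetric, the minimum is attained at $h=0$ or $h=T-s$.
If $A+A\tp\preceq0$, it is attained at $h=0$, and
\begin{equation}
\omega(\delta)=\min\{T,\tau(\delta)\}\qquad(\delta>0).
\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $v_1,\dots,v_n\in K$ be an orthonormal basis, and let $\zeta=\sum\zeta_kv_k$ have norm at most the right side of \eqref{eq:rearr}.
The vector $\eta=\sum|\zeta_k|v_k$ has the same norm, so it lies in every $R_{[h,h+s]}$, $0\leq h\leq T-s$.
Also $\eta\pm\zeta\in K$.
Theorem~\ref{thm:cone} gives $\zeta\in R_E$, which proves \eqref{eq:rearr}.
Then $\omega=\sigma$ by Theorem~\ref{thm:formula}.

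A translation of time shows that
\[\frac1{r([h,h+s])}=\max_{p\neq0}\frac{\|e^{A\tp h}p\|}{\int_0^s|f_p|\,dt}.\]
The numerator is convex in $h$ if $A$ is symmetric, and nonincreasing in $h$ if $A+A\tp\preceq0$.
This proves the remaining statements.
\end{IEEEproof}

Since \eqref{eq:rearr} loses no constant, it passes to infinitely many modes.
Let $0\leq\lambda_1<\lambda_2<\cdots$ and $b_k\neq0$, and consider
\begin{equation}
\dot x_k=-\lambda_kx_k+b_ku,\qquad k=1,2,\dots.
\label{eq:modal}
\end{equation}
Let $r_\infty(E)$ be the supremum of those $\delta\geq0$ for which every square-summable $\xi$ with $\|\xi\|\leq\delta$ admits $u$ with $\|u\|_\infty\leq1$ and $\xi_k=-b_k\int_Ee^{\lambda_kt}u\,dt$ for all $k$.
Put $\tau_\infty(\delta)=\sup\{s:r_\infty([0,s])<\delta\}$.
A subscript $n$ refers to the system formed by the first $n$ modes.

\begin{corollary}
\label{cor:modal}
For \eqref{eq:modal}, every time set $E\subset[0,\infty)$ satisfies $r_\infty(E)\geq r_\infty([0,m(E)])$.
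Moreover, $\sup_n\omega_n(\delta)=\min\{T,\tau_\infty(\delta)\}$.
\end{corollary}
\begin{IEEEproof}
Clearly $r_n(E)\geq r_\infty(E)$.
A weak$^*$ limit of controls that steer the first $n$ modes, as $n\to\infty$, steers all modes.
Hence $r_\infty(E)=\inf_nr_n(E)$ and $\tau_\infty=\sup_n\tau_n$.
Apply Theorem~\ref{thm:main} to each truncation.
\end{IEEEproof}

Finally we drop all conditions on the spectrum and determine $\omega$ at small scales.
Let $n\geq2$, and define $q$ by $q\tp A^kB=0$ for $k\leq n-2$ and $q\tp A^{n-1}B=1$.
Put $M=\max_{0\leq t\leq T}\|e^{A\tp t}q\|$.
Let $N\geq1$ be the number of $t\in[0,T]$ for which $e^{At}$ is a multiple of the identity.
This number is finite, because a scalar matrix $A$ is not controllable from one input.

\begin{theorem}
\label{thm:holder}
Let \eqref{eq:system} have one input and $n\geq2$, and put $\omega_*(\delta)=(4^{n-1}(n-1)!\,M\delta)^{1/n}$. Then
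\[1\leq\liminf_{\delta\to0}\frac{\omega(\delta)}{\omega_*(\delta)}\leq\limsup_{\delta\to0}\frac{\omega(\delta)}{\omega_*(\delta)}\leq N.\]
Thus the best H\"older exponent of $V_0$ on $R(T)$ is $1/n$, and $\omega\sim\omega_*$ if $N=1$.
\end{theorem}
\begin{IEEEproof}
Put $\rho(s)=\inf\{r(E):E\subset[0,T],\,m(E)=s\}$ and $\kappa=4^{1-n}/((n-1)!\,M)$.
Since $\rho$ is nondecreasing, Theorem~\ref{thm:formula} reduces the claim to
\[(\kappa N^{-n}-o(1))s^n\leq\rho(s)\leq(\kappa+o(1))s^n\qquad(s\to0).\]

For $p\neq0$, no zero of $f_p$ has order greater than $n-1$.
A zero of order $n-1$ occurs at $y\in[0,T]$ exactly when $p$ is a multiple of $e^{A\tp y}q$, and then $|f_p^{(n-1)}(y)|\geq\|p\|/M$.
If this happens at both $y$ and $y'$, then $q\tp e^{A(y-y')}=cq\tp$ for some $c$.
The vectors $q\tp A^k$ span all row vectors, so $e^{A(y-y')}=cI$.
Hence there are at most $N$ such zeros.

For the upper bound, let $y$ attain $M$, and let $I_s\subset[0,T]$ be an interval of length $s$ containing $y$.
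Let $P_s$ be extremal in \eqref{eq:KZ} for $I_s$ and $d=n-1$.
Choose a unit vector $p_s$ such that $f_{p_s}$ vanishes at the zeros of $P_s$.
By Rolle's theorem, every limit point of $p_s$ is $\pm e^{A\tp y}q/M$.
The interpolation remainder formula gives $|f_{p_s}|=(1+o(1))|P_s|/((n-1)!\,M)$ uniformly on $I_s$.
Integrating proves the bound.

For the lower bound, take $s_j\to0$, sets $E_j$ of measure $s_j$, and unit vectors $p_j\to p$ with $\int_{E_j}|f_{p_j}|\,dt=O(s_j^n)$.
Fix $\varepsilon\in(0,1)$.
By Hurwitz's theorem, on a small fixed neighborhood of a zero $y\in[0,T]$ of $f_p$ of order $d$, we have for large $j$
\[|f_{p_j}|\geq(1-\varepsilon)\,|f_p^{(d)}(y)|\,|P_j|/d!\]
with $P_j$ monic of degree $d$.
Outside these neighborhoods, $|f_{p_j}|$ is bounded below.
By \eqref{eq:KZ}, all of $E_j$ except a part of measure $o(s_j)$ lies near zeros of order $n-1$.
One of these neighborhoods contains a part of measure at least $(1-o(1))s_j/N$.
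Applying \eqref{eq:KZ} there gives $\int_{E_j}|f_{p_j}|\,dt\geq(1-\varepsilon-o(1))\kappa N^{-n}s_j^n$.
Let $\varepsilon\to0$.
\end{IEEEproof}

\section{Examples}
\label{sec:example}

\subsection{A Scalar Plant and the Heat Equation}
For the example of~\cite{IN1}, $\dot x=ax+bu$ with $a>0$, the worst interval is $[T-s,T]$.
Theorem~\ref{thm:main} gives
\[\omega(\delta)=\min\Bigl\{T,\ \frac1a\log\Bigl(1+\frac{ae^{aT}}{|b|}\delta\Bigr)\Bigr\}.\]

The heat equation on $(0,\pi)$ with Dirichlet control at one end is \eqref{eq:modal} with $\lambda_k=k^2$ and $b_k=\sqrt{2/\pi}\,k$.
Let $\Gamma(s)$ be the least $L^2$ bound on controls that suffices to steer every unit state to zero in time $s$.
It is classical that $e^{c/s}\leq\Gamma(s)\leq e^{C/s}$ for small $s$, with positive constants $c,C$~\cite{Gui,Sei}.
We have
\[r_\infty([0,s])\leq\sqrt s/\Gamma(s)\leq r_\infty([0,2s]).\]
The first inequality is immediate.
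For the second, average an $L^2$ control $v$ over delays in $[0,s]$.
The result is bounded by $\|v\|_{L^2}/\sqrt s$, and the $k$th coordinate of the steered state is multiplied by $(e^{\lambda_ks}-1)/(\lambda_ks)\geq1$.
By Corollary~\ref{cor:modal}, the best modulus common to all modal truncations is of exact order $1/\log(1/\delta)$ as $\delta\to0$.
So no H\"older estimate holds uniformly in the number of modes.

\subsection{Two Inputs and Nonreal Eigenvalues}
Under Assumption~\ref{ass} and $A+A\tp\preceq0$, the lower bound of Theorem~\ref{thm:formula} is exact.
Just outside this class, the trivial bound $\omega\leq T$ can be almost attained.

\begin{theorem}
\label{thm:fail}
Let $\delta>0$ and $0<\varepsilon<\min\{1,T\}$.
Each of the following classes contains a controllable system, of some finite order, with
\[\tau(\delta)\leq\varepsilon\qquad\text{and}\qquad\omega(\delta)\geq T-\varepsilon.\]
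\begin{enumerate}
\item Two inputs, and $A=-\operatorname{diag}(1,2,\dots,n)$.
\item One input, and $A+I$ skew-symmetric.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It suffices to arrange $r([0,\varepsilon])\geq\delta$, which implies controllability, and $r(E)<\delta$ for some $E\subset[0,T]$ with $m(E)\geq T-\varepsilon$.

1) Put $b=16\delta/\varepsilon^2$.
Let $E$ be a finite union of disjoint closed intervals of total length $T-\varepsilon$, so short that the integral of $be^t$ over each is less than $\delta/(4T)$.
Choose $g\in C^1[0,T]$ that vanishes at their left endpoints and satisfies $g'=be^t$ on $E$.
By the Weierstrass theorem in the variable $e^t$, there are $n\geq2$ and $P(t)=\sum_{k=2}^nc_ke^{kt}$ with $|P-g|$ and $|P'-g'|$ less than $\delta/(4T)$ on $[0,T]$.

Let $B$ have first row $(0,b)$ and $k$th row $(L,-kL)$ for $k\geq2$, where $L>0$ is chosen below.
The components of $f_p$ are
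\[\phi_1=L\sum_{k=2}^np_ke^{kt},\qquad\phi_2=bp_1e^t-\phi_1'.\]
Take $p_1=1$ and $p_k=c_k/L$.
Then $\|p\|\geq1$ and $\|f_p\|<3\delta/(4T)$ on $E$.
Hence $r(E)<\delta$ for every $L$.

For arbitrary $p$, put $J=\int_0^\varepsilon\|f_p\|\,dt$ and $\theta(t)=\min\{t,\varepsilon-t\}$.
Integration by parts gives
\[\frac{b\varepsilon^2}{4}|p_1|\leq\Bigl|\int_0^\varepsilon(\theta\phi_2-\theta'\phi_1)\,dt\Bigr|\leq2J,\]
so $|p_1|\leq J/(2\delta)$.
By linear independence of the exponentials, $\|(p_2,\dots,p_n)\|\leq CJ/L$ with $C$ depending only on $n$ and $\varepsilon$.
For $L=2\delta C$ we get $\|p\|\leq J/\delta$, as required.

2) Put $\nu=2\pi/\varepsilon$, $b=2\delta/\varepsilon$ and $L=8k\delta/\varepsilon$, with an integer $k$ chosen below.
Take one real mode and $k$ rotation blocks, so that $A+I$ is skew-symmetric and
\[f_p(t)=e^t\Bigl(bp_0+L\sum_{j=1}^k(p_j\cos j\nu t+p_j'\sin j\nu t)\Bigr).\]
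With $J=\int_0^\varepsilon|f_p|\,dt$, the formulas for Fourier coefficients give $|p_0|\leq J/(\varepsilon b)$ and $|p_j|,|p_j'|\leq2J/(\varepsilon L)$.
Hence $\|p\|\leq J/\delta$.

Let $E\subset[0,T]$ be a compact set of measure $T-\varepsilon$ that avoids the multiples of $\varepsilon$.
Choose $p$ with $p_0=1$ and $f_p(t)=be^t\Phi_k(\nu t)$, where $\Phi_k$ is the Fej\'er kernel of degree $k$ and mean $1$.
This function tends to zero uniformly on $E$ as $k\to\infty$, so $r(E)<\delta$ for large $k$.
\end{IEEEproof}

\subsection{The Condition on the Norm}
Real spectrum and a single input do not by themselves imply \eqref{eq:rearr}.
Let $T=2$ and $x=t-1$, and write the triple integrator in coordinates for which $e^{-At}B=(1,Lx,Lx^2)\tp$.
As $L\to\infty$, the radius $r(E)$ tends to
\[\mu(E)=\min\Bigl\{\int_E|P|\,dx:\deg P\leq2,\ P(0)=1\Bigr\},\]
uniformly over sets of measure at least $1$, now viewed in $[-1,1]$.

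For the whole interval, the unique minimizer is $P_0=1-2^{2/3}x^2$, because $\sgn P_0$ is orthogonal to $x$ and $x^2$.
Call the minimum $\mu_0$.
Deleting a central interval of length $\varepsilon$ leaves a set $E$ with $\mu(E)\leq\mu_0-\varepsilon+o(\varepsilon)$.
For intervals $I$ of length $2-\varepsilon$, the minimizers tend to $P_0$ as $\varepsilon\to0$.
Therefore $\mu(I)\geq\mu_0-|P_0(1)|\varepsilon-o(\varepsilon)$, uniformly in $I$.
Since $|P_0(1)|=2^{2/3}-1<1$, inequality \eqref{eq:rearr} fails if we first take $\varepsilon$ small and then $L$ large.

\section{Conclusion}
\label{sec:conclusion}
For a controllable linear plant, the modulus of continuity of the sparse value function is never smaller than $\min\{T,\tau\}$.
For a dissipative plant satisfying Assumption~\ref{ass}, it is exactly $\min\{T,\tau\}$, whatever the order of the plant.
With a second input or with oscillatory modes, no bound on $\omega(\delta)$ in terms of $\tau(\delta)$ and $T$ alone improves on $T$.
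We have not decided whether $\omega\leq C\tau$ holds, with an absolute constant $C$, for all dissipative single-input plants with real spectrum.

\begin{thebibliography}{99}
\bibitem{NQN} M. Nagahara, D. E. Quevedo, and D. Ne\v{s}i\'c, ``Maximum hands-off control: a paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{IN1} T. Ikeda and M. Nagahara, ``Continuity of the value function in sparse optimal control,'' arXiv:1412.5707, 2014.
\bibitem{IN2} T. Ikeda and M. Nagahara, ``Value function in maximum hands-off control,'' arXiv:1412.7840, 2014.
\bibitem{IN3} T. Ikeda and M. Nagahara, ``Maximum hands-off control without normality assumption,'' arXiv:1511.05757, 2015.
\bibitem{AK} A. Agrachev and B. Kazandjian, ``Optimal control for linear systems with $L^1$-norm cost,'' arXiv:2404.07913, 2024.
\bibitem{SY} T. I. Seidman and J. Yong, ``How violent are fast controls? II,'' \emph{Math. Control Signals Systems}, vol.~9, 1996.
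\bibitem{BE1} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{BE2} P. Borwein and T. Erd\'elyi, ``Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces,'' \emph{J. Amer. Math. Soc.}, vol.~10, 1997.
\bibitem{AZ} M. Aigner and G. M. Ziegler, ``A theorem of P\'olya on polynomials,'' in \emph{Proofs from THE BOOK}. Springer, 1998.
\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{MS} V. J. Mizel and T. I. Seidman, ``An abstract bang-bang principle and time-optimal boundary control of the heat equation,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{WZ} G. Wang and C. Zhang, ``Observability inequalities from measurable sets for some evolution equations,'' arXiv:1406.3422, 2014.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
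\bibitem{Haj} O. H\'ajek, ``$L^1$-optimization in linear systems with bounded controls,'' \emph{J. Optim. Theory Appl.}, vol.~29, pp.~409--436, 1979.
\bibitem{Gui} E. N. G\"uichal, ``A lower bound of the norm of the control operator for the heat equation,'' \emph{J. Math. Anal. Appl.}, vol.~110, 1985.
\bibitem{Sei} T. I. Seidman, ``Two results on exact boundary control of parabolic equations,'' \emph{Appl. Math. Optim.}, vol.~11, 1984.
\end{thebibliography}
\end{document}
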